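\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Div}{div}
\newcommand{\df}{\,\mathrm d}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\al}{\alpha}
\newcommand{\ka}{\kappa}
\newcommand{\pt}{\partial}

\begin{document}

\title{A Dilation Identity for a Wave Equation with a Degenerate Side and Its Application to Sharp Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet wave equation with coefficient matrix $\operatorname{diag}(1,x_2^\al)$, $0<\al<1$, on $(-1,1)\times(0,1)$, observed from the three nondegenerate sides. Yang and Zhou derived an observability inequality for it by approximating the domain. We give a short direct proof of a corrected and sharpened form of their inequality. One multiplier identity, applied to finite sums of eigenfunctions, gives hidden regularity for every $T>0$ and observability for $T>T_*=2\sqrt{1+4/(2-\al)^2}$, for all data of finite energy. A correction is unavoidable: we show that observability fails for every $T<T_*$, so the inequality with the constant printed by Yang and Zhou is false. Our inequality implies the one that their argument establishes. We also give a short proof of their approximation theorem for smooth compactly supported data.
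\end{abstract}

\section{Introduction}

By the Hilbert Uniqueness Method \cite{Lions}, exact boundary controllability of a wave equation rests on two estimates for the normal derivative of the uncontrolled solution. One is an upper bound by the energy, called hidden regularity. The other is a lower bound, called observability. In the uniformly hyperbolic case both can be obtained with multipliers under geometric conditions \cite{Komornik,Lions,Yao}. For degenerate equations in one dimension, see \cite{Gueye} for a spectral approach and \cite{ACL} for a multiplier approach.

In two dimensions, the obstacle is to justify integration by parts near the degenerate side. Yang and Zhou \cite{YZ} remove a strip along that side, apply the multiplier $x\cdot\nabla y$ on what remains, and let the strip shrink. For this they prove convergence of resolvents, eigenvalues, eigenfunctions, solutions and normal derivatives. The same shape design method is used for hidden regularity in \cite{YS} and for Schr\"odinger equations in \cite{YGZZ}. Yang and Zhong \cite{YZhong} treat the degenerate side through weighted second-order estimates, and obtain observability with an interior remainder from a Carleman estimate.

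The equation of \cite{YZ} is
\begin{equation}\label{eq}
\begin{cases}
\pt_{tt}y-\Div(A\nabla y)=0, &\text{in } Q=\Om\times(0,T),\\
y=0, &\text{on } \pt\Om\times(0,T),\\
y(0)=y^0,\ \pt_ty(0)=y^1, &\text{in }\Om,
\end{cases}
\end{equation}
with $\Om=(-1,1)\times(0,1)$, $A=\operatorname{diag}(1,w)$, $w=x_2^\al$ and $\al\in(0,1)$. Let $\Ga$ be the union of the two vertical sides and the top side, and let $\nu$ be the outward unit normal. Put $\Ga_T=\Ga\times(0,T)$ and
\[
E(t)=\frac12\int_\Om\big((\pt_ty)^2+\nabla y\cdot A\nabla y\big)\df x,\qquad
\ka=\frac{2-\al}{2},\qquad \rho=\sqrt{1+\ka^2},\qquad T_*=\frac{2\rho}{\ka}.
\]
On $\Ga$ we have $A\nu=\nu$, $x\cdot\nu=1$ and $\nabla y=(\pt_\nu y)\nu$. Hence the normal and conormal derivatives agree there, and the observed quantity $(\nabla y\cdot A\nabla y)(x\cdot\nu)$ of \cite{YZ} equals $(\pt_\nu y)^2$. The main theorem of that paper \cite[Theorems 4.1 and 4.2]{YZ} asserts that
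\begin{equation}\label{obs}
(\ka T-c)\,E(0)\le\frac12\iint_{\Ga_T}(\pt_\nu y)^2\df S\df t\qquad\text{for } T>c/\ka,
\end{equation}
with $c=\sqrt2$.

\emph{With $c=\sqrt2$ this statement is false for every $\al\in(0,1)$, so we cannot prove it as printed.} Between (4.4) and (4.5) of \cite{YZ}, a bound $|X(t)|\le\sqrt2E(0)$ is counted once, although $X(T)-X(0)$ has two terms. The argument given there therefore yields $c=2\sqrt2$. We prove \eqref{obs}, for all $\al\in(0,1)$ and all data of finite energy, with
\[
c=2\rho<2\sqrt2,
\]
and we show that no smaller $c$ is possible. We do not decide whether observability holds at the single time $T=T_*$.

Two choices make the proof short. First, we compute with finite sums of eigenfunctions of the degenerate operator itself. These are exact solutions, and one ordinary differential equation describes them near $x_2=0$. Second, we replace the field $x$ by
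\[
h(x)=(\ka x_1,\,x_2),
\]
which generates the dilations under which the operator is homogeneous. The interior terms then add up to exactly $\ka TE(0)$. A single identity thus bounds the normal derivative from both sides, and its upper bound carries the result over to general data. The proof needs no approximating equations, Hardy inequality, elliptic regularity or separate trace estimate.

The ingredients have precedents. The closest is the one-dimensional argument of Alabau-Boussouira, Cannarsa and Leugering \cite[Section 3.2]{ACL}, who combine the multipliers $xu_x$ and $u$, show that the degenerate endpoint contributes nothing, and conclude by density. The absorption of the zero-order term in \eqref{M} below is Komornik's device \cite{Komornik}, also used in \cite{YZ}. Up to a factor, $h$ is the gradient of the squared distance to the origin in the metric $A^{-1}$, a choice in the spirit of Yao \cite{Yao}. A related Carleman weight appears in \cite{YZhong}, and multiplier conditions for several degenerate matrices, including ours, are compared in \cite[Section 8]{YGZ}. Justifying a multiplier computation by spectral truncation is also a known technique; see \cite{BWZ} and \cite[Lemma 3.3]{YGZ}.

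Section \ref{S2} constructs the solutions, and Section \ref{S3} proves the main result, Theorem \ref{main}. These two sections contain its whole proof. The other two are complements. Section \ref{S4} shows that the constants are optimal (Theorem \ref{sharp} and Corollary \ref{false}). Section \ref{S5} recovers the shape design approximation of \cite{YZ} (Theorem \ref{shape}).

\section{Preliminary}\label{S2}

\subsection{Solution spaces}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Om)$, and set
\[
\mathcal Au=-\Div(A\nabla u),\qquad a(u,v)=\int_\Om\nabla u\cdot A\nabla v\df x .
\]
The energy space $V=H_0^1(\Om;w)$ is the closure of $C_0^\infty(\Om)$ for the norm $(\|u\|^2+a(u,u))^{1/2}$. Likewise, $W$ is the closure of $C_0^\infty(0,1)$ for the norm $(\int_0^1(v^2+s^\al v'^2)\df s)^{1/2}$.

\subsection{Spectrum}

\begin{lemma}\label{basis}
There are numbers $0<\omega_1\le\omega_2\le\cdots$ and an orthonormal basis $\{\phi_k\}\subset W$ of $L^2(0,1)$ such that
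\begin{equation}\label{ode}
-(s^\al\phi_k')'=\omega_k^2\phi_k,\qquad \phi_k(0)=\phi_k(1)=0 .
\end{equation}
Each $\phi_k$ is continuous on $[0,1]$ and smooth on $(0,1]$, and $s^\al\phi_k'$ is bounded.
\end{lemma}

\begin{proof}
For $v\in W$ and $0\le r<s\le1$, the Cauchy--Schwarz inequality gives
\[
|v(s)-v(r)|^2\le\frac{s^{1-\al}-r^{1-\al}}{1-\al}\int_0^1\sigma^\al v'(\sigma)^2\df\sigma .
\]
So the elements of $W$ are continuous and vanish at both endpoints, and $W$ embeds compactly in $L^2(0,1)$ by the Arzel\`a--Ascoli theorem. The spectral theorem provides the basis. Equation \eqref{ode} is regular on $(0,1]$, and it shows that $s^\al\phi_k'$ has a bounded derivative.
\end{proof}

For $n,k\ge1$ put
\[
e_n(x_1)=\sin\frac{n\pi(x_1+1)}2,\qquad \Phi_{nk}=e_n(x_1)\phi_k(x_2),\qquad \lambda_{nk}=\frac{n^2\pi^2}4+\omega_k^2 .
\]
The $\Phi_{nk}$ form an orthonormal basis of $L^2(\Om)$. They lie in $V$, as one sees by approximating each factor by test functions. The identity $a(\Phi_{nk},v)=\lambda_{nk}(\Phi_{nk},v)$ holds for $v\in C_0^\infty(\Om)$, hence for $v\in V$. It shows that the $\Phi_{nk}$ are also orthogonal and complete in $V$. In particular $a(v,v)=\sum\lambda_{nk}(v,\Phi_{nk})^2$, so $\|v\|_V=a(v,v)^{1/2}$ is an equivalent norm.

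\subsection{Weak solution}

For $(y^0,y^1)\in V\times L^2(\Om)$, the weak solution of \eqref{eq} is
\begin{equation}\label{series}
y=\sum_{n,k\ge1}\Big((y^0,\Phi_{nk})\cos\big(\sqrt{\lambda_{nk}}\,t\big)+(y^1,\Phi_{nk})\frac{\sin(\sqrt{\lambda_{nk}}\,t)}{\sqrt{\lambda_{nk}}}\Big)\Phi_{nk}.
\end{equation}
By Parseval's identity, the series converges in $C([0,T];V)\cap C^1([0,T];L^2(\Om))$ and $E(t)=E(0)$. As usual, $\pt_\nu y$ is the distribution on $\Ga_T$ given by Green's formula
\begin{equation}\label{green}
\iint_{\Ga_T}(\pt_\nu y)\Psi\df S\df t=\iint_Q\big(A\nabla y\cdot\nabla\Psi-\pt_ty\,\pt_t\Psi\big)\df x\df t,
\end{equation}
where $\Psi\in C^\infty(\overline Q)$ vanishes near $t=0$, $t=T$ and $x_2=0$.

We call $y$ a \emph{finite solution} if \eqref{series} has finitely many nonzero terms. By Lemma \ref{basis}, a finite solution is smooth up to the boundary where $x_2>0$, so its classical normal derivative satisfies \eqref{green}. Moreover, uniformly in $(x_1,t)$,
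\begin{equation}\label{edge}
y,\ \pt_ty,\ \pt_{x_1}y\to0\quad\text{and}\quad x_2^\al\pt_{x_2}y=O(1)\qquad\text{as }x_2\to0 .
\end{equation}

\section{Observability inequality}\label{S3}

Let $y$ first be a finite solution, and set
\[
q=\nabla y\cdot A\nabla y,\qquad H=h\cdot\nabla y+\tfrac12y,\qquad X(t)=\int_\Om(\pt_ty)H\df x .
\]

{\it Step 1: the identity.} Since $h\cdot\nabla x_2^\al=\al x_2^\al$ and $1-\frac\al2=\ka$,
\[
A\nabla y\cdot\nabla(h\cdot\nabla y)
=\tfrac12h\cdot\nabla q+\ka(\pt_{x_1}y)^2+\big(1-\tfrac\al2\big)x_2^\al(\pt_{x_2}y)^2
=\tfrac12h\cdot\nabla q+\ka q .
\]
Using the equation, we therefore have
\begin{align*}
\Div(HA\nabla y)&=H\pt_{tt}y+\tfrac12h\cdot\nabla q+\big(\ka+\tfrac12\big)q,\\
\pt_t(H\pt_ty)&=H\pt_{tt}y+\tfrac12h\cdot\nabla(\pt_ty)^2+\tfrac12(\pt_ty)^2 .
\end{align*}
Subtracting, and using $\Div h=1+\ka$, gives
\begin{equation}\label{point}
\pt_t(H\pt_ty)+\frac\ka2\big((\pt_ty)^2+q\big)=\Div F,\qquad F=HA\nabla y+\frac12\big((\pt_ty)^2-q\big)h .
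\end{equation}
On $\Ga$ we have $y=\pt_ty=0$, $H=(h\cdot\nu)\pt_\nu y$ and $q=(\pt_\nu y)^2$, so $F\cdot\nu=\frac12(h\cdot\nu)(\pt_\nu y)^2$. The vertical component of $F$ is
\[
F_2=\big(\ka x_1\pt_{x_1}y+\tfrac12y\big)\,x_2^\al\pt_{x_2}y+\tfrac12x_2\big((\pt_ty)^2-(\pt_{x_1}y)^2\big)+\tfrac12x_2^{1-\al}\big(x_2^\al\pt_{x_2}y\big)^2 ,
\]
which tends to $0$ uniformly as $x_2\to0$, by \eqref{edge} and $\al<1$. Integrating \eqref{point} over $Q\cap\{x_2>\epsilon\}$ and letting $\epsilon\to0$, we obtain
\begin{equation}\label{identity}
\frac12\iint_{\Ga_T}(h\cdot\nu)(\pt_\nu y)^2\df S\df t=\ka TE(0)+X(T)-X(0).
\end{equation}

{\it Step 2: the bound on $X$.} Integration by parts gives $(h\cdot\nabla y,y)=-\frac{1+\ka}2\|y\|^2$. The Cauchy--Schwarz inequality gives $(h\cdot\nabla y)^2\le(\ka^2x_1^2+x_2^{2-\al})q\le\rho^2q$. Hence
\begin{equation}\label{M}
\|H\|^2=\|h\cdot\nabla y\|^2-\frac{1+2\ka}4\|y\|^2\le\rho^2\|y\|_V^2,
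\end{equation}
and $|X(t)|\le\rho\|\pt_ty\|\,\|y\|_V\le\rho E(0)$. Now \eqref{identity} yields
\begin{equation}\label{two}
(\ka T-2\rho)E(0)\le\frac12\iint_{\Ga_T}(h\cdot\nu)(\pt_\nu y)^2\df S\df t\le(\ka T+2\rho)E(0).
\end{equation}
The weight $h\cdot\nu$ equals $\ka$ on the vertical sides and $1$ on the top, so $\ka\le h\cdot\nu\le1$ on $\Ga$.

{\it Step 3: general data.} Let $y$ be any weak solution, and let $y_N$ be the sum of the terms of \eqref{series} with $n,k\le N$. The upper bound in \eqref{two}, applied to $y_N-y_{N'}$, shows that $\pt_\nu y_N$ is a Cauchy sequence in $L^2(\Ga_T)$. Passing to the limit in \eqref{green} identifies its limit as $\pt_\nu y$. The energies converge as well, so \eqref{two} holds for $y$.

We have proved the following result.

\begin{theorem}\label{main}
Let $\al\in(0,1)$, $T>0$, $y^0\in H_0^1(\Om;w)$ and $y^1\in L^2(\Om)$. The weak solution of \eqref{eq} satisfies $\pt_\nu y\in L^2(\Ga_T)$ and \eqref{two}. In particular,
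\begin{equation}\label{final}
\Big(\frac{2-\al}2\,T-\sqrt{4+(2-\al)^2}\Big)E(0)\le\frac12\iint_{\Ga_T}(\pt_\nu y)^2\df S\df t\le(T+T_*)E(0).
\end{equation}
The factor on the left equals $\ka(T-T_*)$, so \eqref{eq} is observable from $\Ga$ whenever $T>T_*$.
\end{theorem}

\begin{remark}
For $T\ge1$, the upper bound in \eqref{final} contains the estimate $\|\pt_\nu y\|_{L^2(\Ga_T)}\le CT\sqrt{E(0)}$ of \cite[Corollary 3.13]{YZ}. As $T\to0$ that estimate cannot hold with a fixed $C$, because the left side is of order $\sqrt T$ for $y=\cos(\sqrt{\lambda_{11}}\,t)\Phi_{11}$.
\end{remark}

\section{Optimality}\label{S4}

Let $C(T)$ be the largest constant such that
\[
C(T)E(0)\le\frac12\iint_{\Ga_T}|\pt_\nu y|^2\df S\df t
\]
for all weak solutions. By density and the upper bound in \eqref{final}, restricting the data to $C_0^\infty(\Om)$ does not change $C(T)$. The inequality extends to complex solutions by adding real and imaginary parts.

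In this section only, we use two published facts. First, $\omega_k=\ka j_{\mu,k}$, where $\mu=\frac{1-\al}{2-\al}$ and $j_{\mu,k}$ is the $k$th positive zero of the Bessel function $J_\mu$ \cite[pp.~2046--2047]{Gueye}. Second, $j_{\mu,k}=(k+\frac\mu2-\frac14)\pi+O(1/k)$ \cite[\S15.53]{Watson}. Together they give
\begin{equation}\label{gap}
\omega_{k+1}-\omega_k\to\ka\pi\qquad\text{as }k\to\infty .
\end{equation}

The construction is guided by geometric optics, as in \cite{BLR}, although no result of that theory is used. In the coordinates $(x_1,x_2^\ka/\ka)$ the rays are straight. The ray that joins the two upper corners by one reflection at the origin has length $T_*$.

\begin{theorem}\label{sharp}
Let $\al\in(0,1)$.
\begin{itemize}
\item[\rm(i)] If $0<T<T_*$, then $C(T)=0$.
\item[\rm(ii)] If $j\ge1$ is an integer and $4j\le\ka T<4j+2$, then $C(T)\le4j$.
\end{itemize}
\end{theorem}

\begin{proof}
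{\it Step 1: boundary values of the modes.} We have $e_{2n}'(\pm1)=n\pi$. By \eqref{ode},
\[
\big(s^{1+\al}\phi_k'^2+\omega_k^2s\phi_k^2\big)'=(1-\al)s^\al\phi_k'^2+\omega_k^2\phi_k^2 .
\]
Integrating over $(0,1)$ gives $\phi_k'(1)^2=2\ka\omega_k^2$. We choose the sign of $\phi_k$ so that $\phi_k'(1)=\sqrt{2\ka}\,\omega_k$.

{\it Step 2: wave packets.} Fix an integer $N\ge1$ and a unit vector $(\xi,\eta)$ with $\xi\ge0$ and $\eta>0$. For $k\ge1$ and $0\le m,l\le N$ put
\[
n_k=\Big\lfloor\frac{\xi\omega_k}{\pi\eta}\Big\rfloor,\qquad \sigma_{ml}=\sqrt{\pi^2(n_k+m)^2+\omega_{k+l}^2},\qquad \tau=t-\frac T2 .
\]
The function
\[
z_k=\frac1N\sum_{m,l=1}^N\frac{(-1)^{m+l}}{\sigma_{ml}}\,\mathrm e^{i\sigma_{ml}\tau}\,e_{2(n_k+m)}(x_1)\,\phi_{k+l}(x_2)
\]
is a complex finite solution of energy $1$. As $k\to\infty$, \eqref{gap} gives
\[
\frac{\pi(n_k+m)}{\sigma_{ml}}\to\xi,\qquad \frac{\omega_{k+l}}{\sigma_{ml}}\to\eta,\qquad
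\sigma_{ml}-\sigma_{00}=\frac{\sigma_{ml}^2-\sigma_{00}^2}{\sigma_{ml}+\sigma_{00}}\to\pi(\xi m+\ka\eta l).
\]
Let $K_N(s)=\frac1N\big|\sum_{m=1}^N(-1)^m\mathrm e^{ims}\big|^2$. By orthonormality and Step 1, uniformly for $t\in[0,T]$,
\begin{align*}
\int_0^1|\pt_{x_1}z_k(\pm1,x_2,t)|^2\df x_2
&=\frac1{N^2}\sum_{l=1}^N\Big|\sum_{m=1}^N(-1)^m\frac{\pi(n_k+m)}{\sigma_{ml}}\mathrm e^{i\sigma_{ml}\tau}\Big|^2\to\xi^2K_N(\pi\xi\tau),\\
\int_{-1}^1|\pt_{x_2}z_k(x_1,1,t)|^2\df x_1
&=\frac{2\ka}{N^2}\sum_{m=1}^N\Big|\sum_{l=1}^N(-1)^l\frac{\omega_{k+l}}{\sigma_{ml}}\mathrm e^{i\sigma_{ml}\tau}\Big|^2\to2\ka\eta^2K_N(\pi\ka\eta\tau).
\end{align*}
Consequently,
\begin{equation}\label{upper}
C(T)\le\int_{-T/2}^{T/2}\big(\xi^2K_N(\pi\xi\tau)+\ka\eta^2K_N(\pi\ka\eta\tau)\big)\df\tau .
\end{equation}

{\it Step 3: the limit $N\to\infty$.} The function $K_N$ has period $2\pi$ and mean value $1$. Summing the geometric series gives $K_N(s)\le1/(N\cos^2(s/2))$, so $K_N\to0$ uniformly on compact subsets of $(-\pi,\pi)$.

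For (i), take $(\xi,\eta)=(\ka,1)/\rho$. Both arguments of $K_N$ in \eqref{upper} equal $2\pi\tau/T_*$, whose modulus is at most $\pi T/T_*<\pi$. The right side of \eqref{upper} therefore tends to $0$.

For (ii), take $(\xi,\eta)=(0,1)$ and write $\pi\ka T/2=2\pi j+r$ with $0\le r<\pi$. The right side of \eqref{upper} equals $4j+\frac1\pi\int_{-r}^rK_N(s)\df s$, which tends to $4j$.
\end{proof}

\begin{corollary}\label{false}
Let $\al\in(0,1)$. Inequality \eqref{obs} with $c=\sqrt2$ fails for some data in $C_0^\infty(\Om)$ whenever $\sqrt2<\ka T<2\rho$, and whenever $4j+\sqrt2<\ka T<4j+2$ for an integer $j\ge1$. Moreover, if $\beta>0$ and $T_0\ge0$ are such that $C(T)\ge\beta(T-T_0)$ for all $T>T_0$, then $T_0\ge T_*$ and $\beta\le\ka$.
\end{corollary}

\begin{proof}
In both ranges, Theorem \ref{sharp} gives $C(T)<\ka T-\sqrt2$. For the last assertion, part (i) forces $T_0\ge T_*$. Part (ii), with $\ka T=4j$ and $j\to\infty$, forces $\beta\le\ka$.
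\end{proof}

Thus the printed constant cannot be saved by requiring $T$ to be large, and Theorem \ref{main} implies every valid bound of the form $C(T)\ge\beta(T-T_0)$ for $T>T_0$.

\section{Shape design}\label{S5}

The approximation result \cite[Theorem 3.9]{YZ} was not needed above. It too can be proved without convergence of eigenvalues or eigenfunctions, by the elliptic projection argument familiar from Galerkin methods \cite{Dupont}. Let $\Om_\delta=(-1,1)\times(\delta,1)$, and regard $H_0^1(\Om_\delta)$ as a closed subspace of $V$ through extension by zero.

\begin{theorem}\label{shape}
Let $\al\in(0,1)$, $T>0$ and $y^0,y^1\in C_0^\infty(\Om)$. For $\delta\in(0,\frac12)$ so small that the data are supported in $\Om_\delta$, let $y_\delta$ solve \eqref{eq} with $\Om_\delta$ in place of $\Om$, and extend it by zero. Then, as $\delta\to0$,
\[
y_\delta\to y\ \text{ in } C([0,T];V)\cap C^1([0,T];L^2(\Om)),\qquad \pt_\nu y_\delta\to\pt_\nu y\ \text{ in } C([0,T];L^2(\Ga)).
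\]
\end{theorem}

\begin{proof}
{\it Step 1: the solutions.} The function $y_\delta$ has an expansion like \eqref{series}, with the same $e_n$. Since $\mathcal A$ maps test functions to test functions, these expansions show that $y,y_\delta\in C^\infty([0,T];V)$. Let $P_\delta$ be the $a$-orthogonal projection of $V$ onto $H_0^1(\Om_\delta)$. By the density of $C_0^\infty(\Om)$, $P_\delta\to I$ uniformly on compact subsets of $V$. The function $r=y_\delta-P_\delta y$ has zero initial data and satisfies
\[
(\pt_{tt}r,v)+a(r,v)=\big((I-P_\delta)\pt_{tt}y,v\big)\qquad\text{for all } v\in H_0^1(\Om_\delta).
\]
Taking $v=\pt_tr$ gives
\[
\sup_{[0,T]}\big(\|\pt_tr\|^2+\|r\|_V^2\big)^{1/2}\le\int_0^T\|(I-P_\delta)\pt_{tt}y\|\df t\to0 .
\]
As $P_\delta y\to y$ in $C^1([0,T];V)$, the first convergence follows.

{\it Step 2: the normal derivatives.} Put $u=y_\delta-y$. By the expansions, applying $\pt_{tt}$ or $\pt_{x_1x_1}$ to $y_\delta$ and $y$ again produces solutions, with common data in $C_0^\infty(\Om)$ that do not depend on $\delta$. By Step 1, $\pt_{tt}u$ and $\pt_{x_1x_1}u$ tend to $0$ in $C([0,T];L^2(\Om))$. On $\Om_{1/2}$ we also have $\pt_{x_2}(x_2^\al\pt_{x_2}u)=\pt_{tt}u-\pt_{x_1x_1}u$. Apply the one-dimensional embedding $H^1\subset C^0$ to $\pt_{x_1}u$ on the horizontal segments of $\Om$, and to $x_2^\al\pt_{x_2}u$ on the vertical segments of $\Om_{1/2}$. This gives
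\[
\|\pt_\nu u\|_{L^2(\Ga)}\le C\big(\|u\|_V+\|\pt_{x_1x_1}u\|+\|\pt_{tt}u\|\big),
\]
with $C$ independent of $t$ and $\delta$. The right side tends to $0$ uniformly on $[0,T]$.
\end{proof}

\end{document}
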